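# Exact Recovery Error and Breakdown Threshold of Iterative Hard Thresholding for Compressible Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a signal is only compressible, the sparsity parameter $K$ of a greedy pursuit is chosen by the user. In the simulations of Chen and Gu, too large a $K$ degrades compressive sampling matching pursuit (CoSaMP) and subspace pursuit (SP) gradually, but makes iterative hard thresholding (IHT) fail abruptly. In this paper, the location and the mechanism of this breakdown are determined for $M\times N$ Gaussian matrices in the sparse limit. The limiting error of every IHT iteration is derived in closed form. It decays geometrically above $M=(3+\sqrt5)K\ln(N/K)$, and below this threshold the iterates diverge. Both conclusions persist under small general perturbations. The cause is that every odd iterate returns to the false support selected in the first iteration. For perturbations independent of the matrix, an error bound with the optimal convergence factor is obtained and compared with oracle recovery. At the dimensions of the published simulations, the threshold lies between $K=21$ and $K=22$, and failure was reported from $K=20$.

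**Keywords:** Compressive sensing, iterative hard thresholding, compressible signals, general perturbations, phase transition, oracle recovery.

## 1 Introduction

Compressive sensing recovers a nearly sparse vector $s\in\mathbb R^N$ from $M\ll N$ measurements $As$. In practice, only a perturbed matrix $\tilde A$ and perturbed measurements $\tilde y$ are available. IHT [2] computes
$$
s^{[0]}=0,\qquad s^{[l+1]}=H_K\big(s^{[l]}+\tilde A^{\rm T}(\tilde y-\tilde As^{[l]})\big), \tag{1}
$$
where $H_K$ keeps $K$ entries of largest magnitude. CoSaMP [4] and SP [5] also revise their support in each iteration, but include a least squares step.

### 1.1 Overview of Recovery Guarantees

Chen and Gu [1] bound the error of all three algorithms by a geometrically decaying term plus a multiple of the perturbation and approximation errors. For IHT they require the restricted isometry constant (RIC) of $\tilde A$ to satisfy $\delta_{3K}\le0.353$. Weaker conditions have since been found [6, 7], and sufficient conditions for Gaussian matrices are quantified in [9, 10]. These results do not say where the algorithm actually fails.

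### 1.2 Overview of the Breakdown of IHT

In the last experiment of [1], a signal with coefficients $j^{-2}$ is measured by a $512\times2048$ Gaussian matrix, and only $K$ is varied. CoSaMP and SP are run up to $K=100$. IHT is most accurate at $K=19$ and fails from $K=20$.

The signal is the same throughout, and almost all of its energy lies in a few entries. The failure must therefore come from the positions that IHT fills beyond those entries. How many such positions can IHT tolerate, and how do they destroy the estimate?

### 1.3 Our Work

This paper answers both questions when $K$ and $N/K$ tend to infinity. To our knowledge, it gives the first exact error trajectory and matching two-sided threshold for iteration (1). The main tool is a uniform inequality for the Gram matrices of sparse vectors. Every support selected by IHT attains equality in it, and this determines the next iterate.

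Section 2 collects two lemmas. Section 3 states and proves the main theorems, and Section 4 compares them with oracle recovery. Section 5 evaluates the formulas at the dimensions of [1]. Section 6 discusses related works, and Section 7 concludes. Two proofs are postponed to the appendices.

## 2 Preliminary

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For an index set $R$, the vector $v_R$ agrees with $v$ on $R$ and vanishes elsewhere, and $A_R$ is the corresponding column submatrix. Put $\|A\|^{(K)}=\max_{|R|\le K}\|A_R\|$.

### 2.1 Gaussian Matrices in the Sparse Limit

Throughout, $A$ has independent $\mathcal N(0,1/M)$ entries, and
$$
K\to\infty,\qquad L=\ln(N/K)\to\infty,\qquad \frac{2KL}{M}\to\rho\in(0,\infty),\qquad \beta=\sqrt\rho .
$$
In particular, $K=o(M)$. "With high probability" means with probability tending to one.

Let $S$ be a deterministic set with $|S|\le2K$, and let $w\in\mathbb R^M$ be independent of $A$. Let $V$ be the span of $w$ and the columns of $A_S$, and let $P_V^\perp$ be the projector onto $V^\perp$. For a matrix $X$ with $n$ columns, define
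$$
\mathcal I(X)=\|X\|_F^2-n-\ln\det(X^{\rm T}P_V^\perp X).
$$
Put $\psi(t)=t-1-\ln t$, which is nonnegative and vanishes only at $t=1$. If $P$ projects onto $V+\operatorname{range}X$, then Gram–Schmidt orthogonalization gives
$$
\mathcal I([X,x])=\mathcal I(X)+\|Px\|^2+\psi(\|x-Px\|^2). \tag{2}
$$

**Lemma 1.** *For every fixed integer $J\ge1$ and $\eta>0$, the following hold with high probability.*

*(a) $\|A\|^{(JK)}\le2+\sqrt{J\rho}$, $\ \|A_S^{\rm T}A_S-I\|\le\eta$, and $\|A_S^{\rm T}w\|\le\eta\|w\|$.*

*(b) For every $r\in\mathbb R^M$ and every set $T$ with $|T|\le JK$, some set $R$ of size $K$ disjoint from $T$ satisfies $\|A_R^{\rm T}r\|\ge(\beta-\eta)\|r\|$.*

*(c) For every $T\subset S^c$ with $|T|\le JK$, and every matrix $Z$ with at most $J$ orthonormal columns supported on $T$,*
$$
\mathcal I(AZ)\le\rho|T|/K+\eta .
$$

The proof is postponed to Appendix A.

### 2.2 Hard Thresholding

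The next lemma is a form of the observation in [7, 8] that thresholding loses little when $K$ far exceeds the sparsity of the target.

**Lemma 2.** *Let $|S|=k<K$ and $x=H_K(s_S+v)$. There is a set $R$ indexing $K$ largest magnitudes of $v$ in $S^c$ such that*
$$
\|x-s_S-v_{S\cup R}\|\le\sqrt{k/(K-k)}\,\|v_R\|.
$$

*Proof.* Let $\Omega$ be the set kept by $H_K$. Then $\Omega\setminus S$ indexes at least $K-k$ of the largest magnitudes of $v$ in $S^c$. Extend it to $R$. The vector to be bounded is $-(s_S+v)_{(S\cup R)\setminus\Omega}$. Each of its $k$ entries has magnitude at most $\min_{j\in\Omega\setminus S}|v_j|\le\|v_R\|/\sqrt{K-k}$. ∎

## 3 Recovery Performance of Iterative Hard Thresholding

### 3.1 Notations and Assumptions

The signal is deterministic, with $\|s\|=1$. It is compressible in the sense that there is a set $S$ with
$$
k=|S|=o(K),\qquad \|s_{S^c}\|\to0. \tag{3}
$$
This includes all $o(K)$-sparse signals. Taking $k=\lceil\sqrt K\rceil$, it also includes the strong-decaying and power-law signals of [1] with any fixed decay parameter.

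The available data are
$$
\tilde y=As+w+e,\qquad \tilde A=A+E.
$$
The vector $w$ is independent of $A$, and $\|w\|\to\sigma$ in probability. The general perturbation $(e,E)$ may depend on everything else. Its *size* is $\|e\|+\|E\|^{(K)}$.

**Definition 1.** The error at iteration $l$ *tends to* $m$ if, for every $\eta>0$, there is an $\varepsilon_0>0$ independent of $N$ with the following property. With high probability,
$$
\big|\,\|s^{[l]}-s\|-m\,\big|\le\eta
$$
for all perturbations of size at most $\varepsilon_0$ and all ways of breaking ties in $H_K$.

Finally, define
$$
Q=\begin{pmatrix}1&\beta\\ \beta&2+\rho\end{pmatrix},\qquad
\lambda=\sqrt{\frac\rho2\Big(3+\rho+\sqrt{1+6\rho+\rho^2}\Big)},\qquad
\rho_*=\frac{3-\sqrt5}{2}.
$$
The number $\lambda^2$ is the largest eigenvalue of $\rho Q$, and it increases with $\rho$. Since $\det(I-\rho Q)=1-3\rho+\rho^2$, we have $\lambda<1$ exactly when $\rho<\rho_*$. The value $\rho_*$ corresponds to $M\sim(3+\sqrt5)K\ln(N/K)$.

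### 3.2 Exact Errors and the Breakdown Threshold

**Theorem 1.** *Let $w=0$. For every $\rho>0$ and $l\ge1$, the error at iteration $l$ tends to $m_l$, where*
$$
m_l^2=\rho^l\,(Q^{l-1})_{22}. \tag{4}
$$
*In particular, $\beta\lambda^{l-1}/\sqrt2\le m_l\le\beta\lambda^{l-1}$, and $m_{l+1}/m_l\to\lambda$.*

The first three squared errors are $\rho$, $\rho^2(2+\rho)$ and $\rho^3(4+5\rho+\rho^2)$. They do not depend on the signal.

**Theorem 2.** *Let $w=0$.*

*(i) If $\rho<\rho_*$ and $0<\eta<1$, then with high probability $\|s^{[l]}-s\|\le\eta$ at $l=\lceil\log_\lambda\eta\rceil$.*

*(ii) If $\rho>\rho_*$ and $1<\theta<\lambda$, there is a $c>0$ such that with high probability*
$$
\|s^{[l]}-s\|\ge c\,\theta^l\qquad\text{for all } l\ge0 \text{ simultaneously.}
$$

*Each statement holds uniformly over perturbations of size at most some $\varepsilon_0>0$ independent of $N$.*

The next theorem treats independent perturbations that need not be small.

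**Theorem 3.** *Let $0<\sigma<1$. For every $\rho$ outside a countable set and every $l\ge1$, the error at iteration $l$ tends to the number $m_l$ computed by the recursion of Section 3.3. If moreover $\rho<\rho_*$, then*
$$
\frac{\beta\sigma}{\sqrt{1+\rho}}\le m_l\le\lambda^l+\frac{\beta\sigma}{1-\lambda}. \tag{5}
$$

### 3.3 The Limiting Recursion

Let $a,\omega,g_1,g_2,\ldots$ be orthonormal vectors in a Hilbert space. The vectors $a$ and $\sigma\omega$ represent $As$ and $w$.

A state consists of a list $b_1,\ldots,b_n$, an active index $i$, and two real numbers $p,q$. Each $b_j$ represents one previously selected false support. The numbers $p$ and $q$ represent the errors on $S$ and on the active false support. Initially the list is empty, $p=-1$ and $q=0$, and terms containing $b_i$ are omitted.

In each step, form the residual, a new candidate, and the scores:
$$
r=\sigma\omega-pa-qb_i,\qquad b_{n+1}=\beta\frac r{\|r\|}+g_{n+1},\qquad
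f_j=\langle b_j,r\rangle+q\,1_{\{j=i\}}\quad(j\le n+1).
$$
The next state is
$$
i^+=\arg\max_j|f_j|,\qquad q^+=f_{i^+},\qquad p^+=p+\langle a,r\rangle=-q\langle a,b_i\rangle . \tag{6}
$$
The candidate is appended to the list only if $i^+=n+1$. After $l$ steps, put $m_l=(p^2+q^2)^{1/2}$.

Every listed vector has the form $b_j=\beta u_j+g_j$, where $u_j$ is a unit vector in the span of $a,\omega,g_1,\ldots,g_{j-1}$. Consequently,
$$
\langle g_i,r\rangle=-q,\qquad f_{n+1}=\beta\|r\|,\qquad f_i=\beta\langle u_i,r\rangle. \tag{7}
$$
By induction, $r\ne0$ always and $q\ne0$ after the first step. Thus $r$ is not parallel to $u_i$, and so $i^+\ne i$.

**Lemma 3.** *If the maximizer in (6) is unique in each of the first $l$ steps, then the error at iteration $l$ tends to $m_l$.*

*Proof.* Choose $J_N\to\infty$ and $\eta_N\to0$ slowly. Let $\mathcal G_N$ be the event that Lemma 1 holds with $\eta_N$ for all $J\le J_N$, that $|\|w\|-\sigma|\le\eta_N$, and that $\|As_{S^c}\|\le\eta_N$. Its probability tends to one.

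It suffices to prove $\|s^{[l]}-s\|\to m_l$ along every subsequence of outcomes in $\mathcal G_N$ and perturbations of size tending to zero. Indeed, a failure of Definition 1 would supply a subsequence without this property. The rest of the proof is deterministic.

Put $z_0=s_S/\|s_S\|$. We construct disjoint sets $T_1,\ldots,T_n\subset S^c$ of size $K$, and unit vectors $z_j$ supported on $T_j$, with the following properties for $1\le j\le n$.

- **(H1)** $s^{[l]}-s_S=pz_0+qz_i+o(1)$ in norm.
- **(H2)** $\|(z_j)_R\|^2\le|R\cap T_j|/K+o(1)$, uniformly in $R$.
- **(H3)** The Gram matrix of $(w,Az_0,Az_1,\ldots,Az_n)$ converges to that of $(\sigma\omega,a,b_1,\ldots,b_n)$. Also $(A^{\rm T}Az_j)_S=\langle a,b_j\rangle z_0+o(1)$.
- **(H4)** $\mathcal I(A[z_1,\ldots,z_n])\to n\rho$.

They hold at $l=0$ by Lemma 1(a), and (H1) implies the lemma. Assume that they hold at time $l$.

*Removing the perturbation.* Put
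$$
h=pz_0+qz_i,\qquad \bar r=w-Ah,\qquad v=h+A^{\rm T}\bar r.
$$
Write the argument of $H_K$ in (1) as $s_S+\tilde v$. The remainder in (H1) is $3K$-sparse, so Lemma 1(a) gives $\tilde y-\tilde As^{[l]}=\bar r+o(1)$. Using Lemma 1(a) again and $\|E\|^{(2K)}\le\sqrt2\|E\|^{(K)}$, we obtain
$$
\max_{|R|\le2K}\|(\tilde v-v)_R\|\to0. \tag{8}
$$
By (H3) and Lemma 1(a),
$$
\|\bar r\|\to\|r\|,\qquad (A^{\rm T}\bar r)_S=\langle a,r\rangle z_0+o(1),\qquad v_S=p^+z_0+o(1). \tag{9}
$$

*The entries outside $S$.* Let $T=\bigcup_jT_j$. Call a set *new* if it is disjoint from $S\cup T$ and has at most $K$ elements. Let $P$ project onto $V+\operatorname{span}(Az_1,\ldots,Az_n)$, so that $P\bar r=\bar r$.

Suppose that $R$ is new, and that $z$ is a unit vector supported on $T\cup R$ and orthogonal to $z_1,\ldots,z_n$. Apply Lemma 1(c) to $[z_1,\ldots,z_n,z]$ and subtract (H4). By (2), uniformly in $R$ and $z$,
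$$
\|PAz\|^2+\psi(\|Az-PAz\|^2)\le\rho|R|/K+o(1). \tag{10}
$$

For $R=\emptyset$, this gives $\langle z,v\rangle=\langle PAz,\bar r\rangle=o(1)$. Since $\langle z_j,v\rangle\to f_j$ by (H3),
$$
v_T=\sum_{j\le n}f_jz_j+o(1). \tag{11}
$$
For a new $R$ with $v_R\neq0$, take $z=v_R/\|v_R\|$. Then $\|v_R\|=\langle PAz,\bar r\rangle$, so $\|v_R\|^2\le f_{n+1}^2|R|/K+o(1)$. Together with (11) and (H2), this yields
$$
\|v_R\|^2\le\sum_{j\le n}f_j^2\frac{|R\cap T_j|}K+f_{n+1}^2\frac{|R\setminus T|}K+o(1) \tag{12}
$$
uniformly over all $R\subset S^c$ with $|R|\le K$. In particular, $v$ has norm $o(1)$ on any $o(K)$ indices outside $S$.

*The selection.* Let $R$ be the set given by Lemma 2 for $\tilde v$. By (8), (9) and (12),
$$
s^{[l+1]}-s_S=p^+z_0+v_R+o(1).
$$
Compare $R$ with each $T_j$, and with the new set that Lemma 1(b) supplies for $\bar r$. This gives $\|v_R\|^2\ge\max_jf_j^2-o(1)$. The right side of (12) is a weighted average of the $f_j^2$, up to $o(1)$. Since the maximizer is unique, its weight tends to one.

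If $i^+\le n$, then $|R\triangle T_{i^+}|=o(K)$. Hence $v_R=q^+z_{i^+}+o(1)$, which completes the step.

If $i^+=n+1$, enlarge $R\setminus T$ to a new set $T_{n+1}$ of size $K$, and put $z_{n+1}=v_{T_{n+1}}/\|v_{T_{n+1}}\|$. Then
$$
\langle PAz_{n+1},\bar r\rangle=\|v_{T_{n+1}}\|\to\beta\|r\|,
$$
and (H1) and (H2) follow from (12). Inequality (10) gives $\|PAz_{n+1}\|\le\beta+o(1)$. Thus both the Cauchy–Schwarz inequality and (10) are asymptotically equalities, and
$$
PAz_{n+1}=\beta\,\bar r/\|\bar r\|+o(1),\qquad \|Az_{n+1}-PAz_{n+1}\|\to1.
$$
These relations and (9) give (H3), and (2) gives (H4). ∎

### 3.4 Proof of Theorem 1

*Proof.* With $\sigma=0$, the first step gives $b_1=\beta a+g_1$ and $(p,q)=(0,\beta)$. We show by induction that there are no ties, and that at time $2t+1$,
$$
i=1,\qquad (p,q)^{\rm T}=(\rho Q)^t(0,\beta)^{\rm T},\qquad 0\le p<q. \tag{13}
$$

At such a time, put $\xi=p+\beta q$, so that $r=-\xi a-qg_1$. Every old score equals $\beta\langle u_j,r\rangle$. Here $u_1=a$, and the other $u_j$ are normalized residuals from earlier odd times. None is parallel to $r$, because $q>0$ and $(0,1)^{\rm T}$ is not an eigenvector of any positive power of $Q$. The new candidate therefore wins strictly. The resulting state and residual are
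$$
p'=-\beta q,\qquad q'=\beta\|r\|,\qquad r'=(\beta q+\rho\xi)a+\rho qg_1-\beta\|r\|g_{n+1}.
$$

In the following step, every score other than $f_1$ has magnitude at most $\beta\|r'\|$. On the other hand, $f_1=\rho(2q+\beta\xi)$, and
$$
f_1^2-\rho\|r'\|^2=\rho^2\big[(2q+\beta\xi)^2-(q+\beta\xi)^2-\rho q^2-\xi^2-q^2\big]=\rho^2(2q^2-p^2)>0.
$$
Thus index $1$ wins strictly, and
$$
p''=\rho(p+\beta q),\qquad q''=\rho\big(\beta p+(2+\rho)q\big).
$$
Since $1+\beta<2+\rho$, we have $0\le p''<q''$. This proves (13).

Formula (4) follows for odd $l$ from (13), and for even $l$ from $p'^2+q'^2=(p,q)\,\rho Q\,(p,q)^{\rm T}$. Lemma 3 identifies $m_l$ as the limiting error.

Finally, $Q$ is positive definite and $Q_{22}>Q_{11}$. The second coordinate of its leading unit eigenvector therefore has square at least $1/2$. The remaining assertions follow from the spectral decomposition of $Q$. ∎

### 3.5 Proof of Theorem 2

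*Proof.* Part (i) follows from $m_l\le\beta\lambda^{l-1}<\lambda^l$.

For part (ii), put $B=I-\tilde A^{\rm T}\tilde A$, $\ d=\tilde A^{\rm T}\tilde y$ and $\alpha_l=\|s^{[l]}\|$. Every $K$-sparse $x$ satisfies $|\langle x,u\rangle|\le\|x\|\|H_Ku\|$. Since $B$ is symmetric,
$$
\begin{aligned}
\alpha_l^2&=\langle s^{[l]},Bs^{[l-1]}+d\rangle\\
&=\langle s^{[l-1]},Bs^{[l]}+d\rangle+\langle s^{[l]}-s^{[l-1]},d\rangle\\
&\le\alpha_{l-1}\alpha_{l+1}+\alpha_1(\alpha_l+\alpha_{l-1}).
\end{aligned}
$$
Hence, whenever $\alpha_{l-1}\alpha_l>0$,
$$
\frac{\alpha_{l+1}}{\alpha_l}\ge\frac{\alpha_l}{\alpha_{l-1}}-\alpha_1\Big(\frac1{\alpha_{l-1}}+\frac1{\alpha_l}\Big). \tag{14}
$$

Let $\eta=(\lambda-\theta)/2$. The norm $\alpha_l$ differs from $\|s^{[l]}-s\|$ by at most one, while $m_l\to\infty$ and $m_l/m_{l-1}\to\lambda$. By Theorem 1, we can fix $l_0$ and then $\varepsilon_0$ so that, with high probability,
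$$
\alpha_1\le\beta+2,\qquad \frac{\alpha_{l_0}}{\alpha_{l_0-1}}\ge\theta+\eta,\qquad
\alpha_{l_0-1}\ge2+\frac{2(\beta+2)\theta}{\eta(\theta-1)}.
$$
As long as the ratios remain at least $\theta$, the losses in (14) from time $l_0$ onward sum to at most
$$
\frac{2\alpha_1}{\alpha_{l_0-1}}\sum_{t\ge0}\theta^{-t}\le\eta.
$$
By induction, all later ratios are at least $\theta$. Since $\|s^{[l]}-s\|\ge\alpha_l/2$ for $l\ge l_0$, the claim follows for these $l$. Theorem 1 covers the finitely many earlier iterations, because each $m_l$ is positive. ∎

### 3.6 Proof of Theorem 3

**Lemma 4.** *For fixed $0<\sigma<1$, the maximizer in (6) is unique at every step, except for countably many $\rho$.*

The proof is postponed to Appendix B. By Lemmas 3 and 4, only (5) remains to be shown.

*Proof of (5).* Consider a step after the first, and write $j=i^+\ne i$. Then
$$
\binom{p^+}{q^+}=\binom0{\sigma\langle b_j,\omega\rangle}-C\binom pq,\qquad
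C=\begin{pmatrix}0&\langle a,b_i\rangle\\ \langle a,b_j\rangle&\langle b_i,b_j\rangle\end{pmatrix}.
$$
Exchanging $i$ and $j$ transposes $C$, so in bounding $\|C\|$ we may assume $j>i$. Then $g_j$ is orthogonal to $a$ and $b_i$. Since $|\langle a,b_i\rangle|\le\beta$ and $\|b_i\|^2=1+\rho$, all real $x,y$ satisfy
$$
\begin{aligned}
\|C(x,y)^{\rm T}\|^2&\le\rho y^2+\rho\|xa+yb_i\|^2\\
&\le\rho\big(x^2+2\beta|xy|+(2+\rho)y^2\big)\le\lambda^2(x^2+y^2).
\end{aligned}
$$
Therefore $m_{l+1}\le\lambda m_l+\beta\sigma$. Also $m_1=\beta\sqrt{1+\sigma^2}\le\lambda+\beta\sigma$, and the upper bound follows.

For the lower bound, (7) gives $\langle\omega-\langle\omega,b_i\rangle g_i,\,r\rangle=\sigma$. Thus
$$
\|r\|\ge\sigma/\sqrt{1+\rho}, \tag{15}
$$
which also holds initially. Now use $|q^+|\ge\beta\|r\|$. ∎

### 3.7 Discussion

**Remark 1.** The proof describes the supports when the perturbations vanish. Up to $o(K)$ indices, every odd iterate uses the support of the first iterate, and every even iterate uses an entirely new one. The columns chosen first are correlated with $As$. They pass error back and forth with the true entries, and $\rho Q$ is the matrix of this feedback over two iterations.

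**Remark 2.** Suppose that there are no perturbations, and that the matrix and measurements are redrawn in each iteration. Apply Lemma 1 with $S\cup\operatorname{supp}s^{[l]}$ in place of $S$. The vector $v$ is then negligible on this set, and its $K$ largest entries elsewhere have norm $\beta\|s^{[l]}-s\|+o(1)$. By Lemma 2, the limiting error is $\beta^l$, and the threshold is $\rho=1$. Reusing the matrix thus multiplies the required number of rows by $1/\rho_*$, the square of the golden ratio.

**Remark 3.** Theorem 3 applies to both sensing scenarios of [1]. If the physical matrix is $A+\Delta$ with $\Delta$ independent of $A$, include $\Delta s$ in $w$.

If instead the available matrix is $A=A_0+\Delta$, suppose that $A_0$ and $\Delta$ are independent Gaussian matrices whose entry variances have ratio $1:\epsilon^2$ and sum $1/M$. Then $(1+\epsilon^2)A_0=A+\Delta'$, where $\Delta'=\epsilon^2A_0-\Delta$ is independent of $A$ and has entry variance $\epsilon^2/M$. After rescaling the measurements by $1+\epsilon^2$, the theorem applies with $\sigma=\epsilon$.

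**Remark 4.** Theorems 1, 2(i) and 3 fix $l$ before letting $N$ grow, as is usual in state evolution. They do not assert that, for fixed $N$, the iterates remain accurate forever. Theorem 2(ii) does cover all iterations at once. Signals with order $K$ significant entries violate (3) and are not treated.

## 4 Comparison with Oracle Recovery

### 4.1 Error of Oracle Recovery

Let $s$ be supported on $S$, let $e=0$ and $E=0$, and let $\sigma>0$. An oracle solves least squares on a fixed set $\Omega\supset S$ of size $K$. Since $w$ is independent of $A_\Omega$ and $\|A_\Omega^{\rm T}A_\Omega-I\|\to0$, its error is, in probability,
$$
\|A_\Omega^\dagger w\|=(1+o(1))\,\sigma\sqrt{K/M}=(1+o(1))\frac{\beta\sigma}{\sqrt{2L}}.
$$
Under the assumptions of (5), once the term $\lambda^l$ is negligible, the error of IHT exceeds this by $\sqrt{2L}$ times a factor between $(1+\rho)^{-1/2}$ and $(1-\lambda)^{-1}$. Both endpoints tend to one as $\rho\to0$.

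For $\rho>\rho_*$ and small $\sigma$, count $w$ as part of $e$. Theorem 2(ii) bounds the error of every iterate from below by a constant independent of $\sigma$. No stopping rule can therefore give IHT the oracle-order performance of [1] beyond the threshold.

### 4.2 Effect of the Least Squares Step

**Proposition 1.** *Let $w=0$. For every $\rho>0$, the errors of the first iterate of CoSaMP and of the initial iterate of SP tend to zero.*

*Proof.* Work along a subsequence as in Lemma 3. Both algorithms solve least squares on the set $\Omega$ of the $2K$, respectively $K$, largest magnitudes of $u=\tilde A^{\rm T}\tilde y$. We have $u_S=s_S+o(1)$ and $\|u_{S\setminus\Omega}\|\le\sqrt{k/K}\|u_\Omega\|\to0$. Hence $\|s_{S\setminus\Omega}\|\to0$ and $\tilde y=\tilde As_{S\cap\Omega}+o(1)$.

For $h$ supported on $\Omega$, Lemma 1(c) with one column and Lemma 1(a) give
$$
\|Ah\|\ge\|P_V^\perp Ah_{S^c}\|\ge c\|h_{S^c}\|,\qquad \|Ah\|\ge\tfrac12\|h_S\|-c'\|h_{S^c}\|,
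$$
where $c,c'>0$ depend only on $\rho$. The smallest singular value of $\tilde A_\Omega$ is therefore bounded away from zero, and the least squares solution is $s_S+o(1)$. The pruning step of CoSaMP at most doubles the distance to $s_S$. ∎

## 5 Numerical Comparison

No new simulations are reported. The table evaluates $\rho=2K\ln(N/K)/M$ and $\lambda$ at the dimensions $M=512$ and $N=2048$ used in [1].

| $K$ | 5 | 10 | 15 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|
| $\rho$ | 0.117 | 0.208 | 0.288 | 0.362 | 0.376 | 0.390 |
| $\lambda$ | 0.510 | 0.701 | 0.846 | 0.968 | 0.990 | 1.012 |

The factor $\lambda$ crosses one between $K=21$ and $K=22$, close to the reported failure at $K=20$. Since $\ln(N/K)$ is only about $4.6$ there, the theorems do not guarantee agreement this close.

## 6 Related Works

Zhao and Luo [6] prove recovery by IHT when $\delta_{3K}<(\sqrt5-1)/2$. For $k$-sparse signals with $k=o(K)$, the thresholding bound of Shen and Li [7], inserted in the standard argument, gives the contraction factor $(1+o(1))\delta_{2K+k}$.

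These conditions can be evaluated with the first-moment estimate $\delta_{bK}-\ln(1+\delta_{bK})\le b\rho+o(1)$, which is Lemma 1(c) with $V=\{0\}$ and one column.

| Condition | Resulting $M/(K\ln(N/K))$ | Nature |
|---|---|---|
| $\delta_{3K}\le0.353$ [1] | 118.4 | sufficient |
| $\delta_{3K}<(\sqrt5-1)/2$ [6] | 43.9 | sufficient |
| $\delta_{2K+k}$ bounded below one, using [7] | 13.04 | sufficient |
| Theorem 2 | $3+\sqrt5\approx5.24$ | sharp |

The RIC results hold for all signals and all iterations simultaneously. Theorem 2 concerns a fixed signal and the standard initialization.

Cartis and Thompson [10] also assume that the signal is independent of the matrix. They analyze fixed points, ensure convergence by a step size below $(\|A\|^{(2K)})^{-2}$, and obtain lower bounds on the phase transition. The instability of a fixed step was already the motivation for normalized IHT [3]. Vu and Raich [11] derive local convergence rates near a fixed point. The rate $\lambda$ found here is produced by supports that change in every iteration.

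Exact error trajectories are known for approximate message passing [12, 13], and Takeuchi [14] obtains them under sublinear sparsity. There the Onsager correction cancels the memory of the iteration. Iterations without that correction are described in the proportional regime by generating functionals [15] and, for Lipschitz updates, by reduction to message passing [16]. Our analysis treats the discontinuous map $H_K$, allows perturbations that depend on $A$, and solves the memory effect explicitly.

Several ingredients come from elsewhere. When $V=\{0\}$, the functional $\mathcal I$ is twice the classical large deviation rate of a Wishart matrix, and Lemma 1(c) extends the union bounds used for Gaussian RICs in [9]. Inequality (14) adapts the monotonicity of norm ratios in the symmetric power method. The alternation of supports resembles the alternating search for large submatrices analyzed by Gamarnik and Li [17].

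## 7 Conclusion

For compressible signals and Gaussian matrices in the sparse limit, the error of IHT is governed by one $2\times2$ matrix. It gives the exact convergence factor and the threshold $M=(3+\sqrt5)K\ln(N/K)$. With more measurements, IHT reaches any prescribed accuracy under sufficiently small general perturbations. With fewer, it diverges, although one least squares step of CoSaMP or SP still recovers the signal with vanishing error.

## Appendix A: Proof of Lemma 1

*Proof.* Since $t\ln(\mathrm eK/t)\le K$, uniformly for $1\le t\le JK$,
$$
\ln\binom Nt\le tL+K=\frac M2\cdot\frac{\rho t}K+o(M). \tag{16}
$$

(a) For a fixed set $T$ with $|T|\le M$, all singular values of $A_T$ lie within $\sqrt{|T|/M}+u$ of one, except with probability at most $2\mathrm e^{-Mu^2/2}$ [18, Theorem II.13]. Taking $u=\sqrt{J\rho}+1/2$ and using (16) proves the first assertion. Taking $T=S$ and a small $u$ proves the second. The third holds because $\|A_S^{\rm T}w\|^2$ is distributed as $\|w\|^2\chi^2_{|S|}/M$.

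(b) Fix $0<\delta<1$ and a unit vector $r_0$. For large $L$, each entry of $A^{\rm T}r_0$ has magnitude at least $(1-\delta)\sqrt{2L/M}$ with probability at least $\mathrm e^{-(1-\delta)L}$. The number of such entries is binomial with mean at least $K\mathrm e^{\delta L}$. By the Chernoff bound, it is smaller than $(J+1)K$ with probability at most $\exp(-K\mathrm e^{\delta L}/8)$.

The unit sphere has a $\delta$-net of size at most $(3/\delta)^M=\exp(O(KL))$. Thus, with high probability, every net point has at least $(J+1)K$ such entries. Given a unit vector $r$ and a set $T$, take the nearest net point, and let $R$ consist of $K$ of these entries outside $T$. By (a),
$$
\|A_R^{\rm T}r\|\ge(1-\delta)\sqrt{2KL/M}-\delta(2+\beta).
$$
A small $\delta$ proves (b).

(c) Condition on $V$, which is independent of $A_{S^c}$. For fixed $Z$, the matrix $AZ$ has independent $\mathcal N(0,1/M)$ entries. Given the preceding columns, each increment in (2) is distributed as
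$$
Y=\chi^2_d/M+\psi(\chi^2_{M-d}/M),
$$
with independent chi-square variables and $d\le2K+J=o(M)$. For fixed $0<\theta<1$, integration against their densities and Stirling's formula give
$$
\mathbb E\,\mathrm e^{\theta MY/2}
=\Big(\frac M{2\mathrm e}\Big)^{\theta M/2}(1-\theta)^{-(1-\theta)M/2}\,
\frac{\Gamma\big(((1-\theta)M-d)/2\big)}{\Gamma\big((M-d)/2\big)}=\mathrm e^{o(M)}.
$$
Hence $\mathbb P\{\mathcal I(AZ)>x\}\le\exp(-\theta Mx/2+o(M))$.

For each $T$ and each number of columns, the admissible matrices $Z$ have a Frobenius $\delta$-net of size at most $(1+2\sqrt J/\delta)^{J^2K}=\mathrm e^{o(M)}$. By (16), the probability that some net point violates $\mathcal I(AZ)\le\rho|T|/K+\eta/2$ is at most
$$
\exp\Big(\frac M2\big[(1-\theta)\rho J-\theta\eta/2\big]+o(M)\Big).
$$
This tends to zero when $\theta$ is close to one.

To pass from the nets to all $Z$, write
$$
\mathcal I(X)=\|X-P_V^\perp X\|_F^2+\sum_j\psi(\tau_j^2),
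$$
where the $\tau_j$ are the singular values of $P_V^\perp X$. On the set $\{\mathcal I\le\rho J+\eta\}$, the first term is bounded and the $\tau_j$ lie in a fixed compact subset of $(0,\infty)$. Singular values are $1$-Lipschitz. Thus, starting from this set, a sufficiently small Frobenius change of $X$ changes $\mathcal I$ by at most $\eta/2$, independently of $M$. By (a), replacing $Z$ with its nearest net point changes $AZ$ by at most $(2+\sqrt{J\rho})\delta$. A small $\delta$ completes the proof. ∎

## Appendix B: Proof of Lemma 4

*Proof.* Write $p_t,q_t,i_t,r_t$ for the quantities after $t$ steps. The *parent* of an index $j\ge2$ is the index that was active when $b_j$ was appended. Its *ancestors* are its parent, the parent's parent, and so on. By induction, $b_j$ lies in the span of $a,\omega,g_j$ and the vectors $g_{j'}$ of its ancestors.

If $j\le n$ is not an ancestor of the active index, then $f_j=\beta\langle u_j,r\rangle$. Such a score reaches the magnitude of $f_{n+1}$ only when $r$ is parallel to an earlier residual. A first tie, at time $l$, therefore implies one of the following.

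1. $r_l$ is parallel to $r_t$ for some $t<l$.
2. Two distinct ancestors of $i_l$ have equal squared scores.
3. An ancestor $j$ of $i_l$ satisfies $f_j^2=\rho\|r_l\|^2$.

Fix the choices $i_1,\ldots,i_l$, and impose them in (6) for every $\beta>0$. Inequality (15) remains valid, so all coordinates are real-analytic in $\beta$. Each of the three conditions is then the vanishing of an analytic function. There are countably many sequences of choices, so it suffices to show that each condition fails for large $\beta$.

*Expansions.* Changing the signs of $b_j$ and $g_j$ does not affect ties. We may thus take $u_j=(-1)^tr_t/\|r_t\|$ when $b_j$ is formed from $r_t$. Put $c=(1+\sigma^2)^{-1/2}$ and $u=cr_0$, so that $\langle a,u\rangle=c$. As $\beta\to\infty$, induction in (6) gives
$$
r_t=(-\rho)^t\big(r_0+O(\beta^{-1})\big),\qquad u_j=u+O(\beta^{-1}),\qquad
q_t=\beta(-\rho)^{t-1}\big(c^{-1}+O(\beta^{-1})\big)
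$$
for $t\ge1$. Also $p_1=0$, and $p_t=(-\rho)^{t-1}(1+O(\beta^{-1}))$ for $t\ge2$.

For $t\ge1$, the vector $(-1)^tr_t$ is therefore a positive multiple of
$$
x_t=b_{i_t}+\nu_t,\qquad\text{where}\quad \nu_t=(p_ta-\sigma\omega)/q_t.
$$
These vectors satisfy
$$
\beta\nu_1=ca-u,\qquad \beta\nu_t\to ca\quad(t\ge2),\qquad \|x_t\|^2=\rho+O(1). \tag{17}
$$

*Condition 1.* For $t\ge1$ and large $\beta$, the last vector $g_j$ appearing in $r_t$ is $g_{i_t}$, and none appears in $r_0$. Parallel residuals must therefore have the same active index $i$. The vectors $\omega,a,b_i$ are independent, and both residuals have coefficient $\sigma$ on $\omega$ in this basis. They must then be equal, which is impossible because their norms have different orders in $\beta$.

*Condition 2.* By (17), a child $j'$ of $j$ satisfies $b_{j'}=b_j+g_{j'}+O(\beta^{-1})$. If $j$ lies $d$ generations above $i_l$, the squared distance from $x_l$ to the line spanned by $b_j$ is thus $d+o(1)$. Consequently,
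$$
\frac{f_j^2}{\|r_l\|^2}=(1+\rho)\Big(1-\frac{d+o(1)}{\|x_l\|^2}\Big)=\rho+1-d+o(1).
$$
This excludes condition 2. It also excludes condition 3 when $d\ge2$.

*Condition 3 for the parent.* Let $j$ be the parent of $i=i_l$. Then $u_i=x_t/\|x_t\|$ with $x_t=b_j+\nu_t$ for some $1\le t<l$. Let $\pi$ and $\pi'$ be the components of $\nu_t$ and $\nu_l$ orthogonal to $u_i$. We can write
$$
b_j=\tau u_i-\pi,\qquad x_l=\zeta u_i+g_i+\pi',
$$
where $\tau=(1+\rho-\|\pi\|^2)^{1/2}$ and $\zeta=\beta+\langle u_i,\nu_l\rangle$. By (17), $\zeta^2-\rho\to2c^2$, and both $\beta\pi$ and $\beta\pi'$ tend to $c(a-cu)$. Hence
$$
\begin{aligned}
\langle b_j,x_l\rangle^2-\rho\|x_l\|^2
&=(\tau\zeta-\langle\pi,\pi'\rangle)^2-\rho(\zeta^2+1+\|\pi'\|^2)\\
&=\zeta^2-\rho-\rho\|\pi+\pi'\|^2+o(1)\\
&\to2c^2-4c^2(1-c^2)=\frac{2(1-\sigma^2)}{(1+\sigma^2)^2}.
\end{aligned}
$$
The limit is positive because $\sigma<1$, so condition 3 fails as well. ∎
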